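# Exact Compensation of Augmentations Drives Networks to Sharp Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional compensation trades a perturbation of a network's input for a perturbation of its weights with the same effect on the output. Yoo and Yoon (2025) use it to argue that data augmentation favors flat minima. We ask what happens when it is carried out repeatedly, so that each fresh augmentation is cancelled by the smallest possible weight change. For any smooth model and small augmentations, we derive the resulting drift in closed form. Its sharpness term has opposite signs for the linearized compensation, which flattens, and the exact one, which sharpens. We then prove a non-asymptotic law for networks of any depth that end in a ReLU layer. If that layer's output weights initially exceed its input weights in norm, then minima of sharpness at most $S$ can absorb a total loss of only $O(S^2\log S)$ over the whole run. Gaussian augmentation of any variance therefore forces sharpness of order $\sqrt{T/\log T}$ within $T$ steps. For leaky ReLU, the same holds for implicit SGD at every constant step size. In a depth-$L$ linear model we find the exact growth $T^{1-1/L}$ with its constant, which shows that the law is tight up to the logarithm.

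## 1 Introduction

*Flatness*, the insensitivity of a loss to weight perturbations, is a common explanation for the benefits of data augmentation. The explanation rests on a duality between inputs and weights. Yoo and Yoon (2025) formalize it through functional compensatory sets: to first order, the smallest weight change that reproduces an input perturbation $\delta$ is $\mathbf J_\theta^+\mathbf J_x\delta$. From this duality they argue that augmentations covering a ball around each input promote flat minima.

Their argument compensates one perturbation, at a model that already fits all augmented data. During training, however, a new perturbation arrives at every step, and the second-order terms discarded by the linearization accumulate. This raises a question that, to our knowledge, has not been studied. If every augmentation is cancelled by its least-norm compensation, do the weights move toward flat minima?

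We show that exact compensation pushes them the other way. The argument has two parts. **i)** For small augmentations, we compute the drift along the set of minima (Theorem 1). Exact compensation performs gradient descent on the size of the compensatory set, and a model can shrink this set by becoming sharper. In wide homogeneous layers this makes equilibria unstable, and wide linear networks of any depth diverge from almost every starting minimum (Theorem 2). **ii)** For augmentations of any size, we prove that flat minima can absorb only a finite amount of loss (Theorem 3). We then determine the exact rate of sharpening in a solvable model (Theorem 4).

## 2 Preliminaries

### 2.1 Basic Notations

A model $f(\cdot;\theta):\mathbb R^n\to\mathbb R^c$ with $\theta\in\mathbb R^p$ is fitted to $\{(x_i,y_i)\}_{i=1}^N$ under the loss $\frac12\|f-y\|^2$. For $\delta=(\delta^1,\dots,\delta^N)$, stack the residuals as
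$$F(\theta,\delta)=\big(f(x_i+\delta^i;\theta)-y_i\big)_{i\le N}\in\mathbb R^k,\qquad k=Nc .$$
Let $\mathbf J_\theta$ and $\mathbf J_x$ be the Jacobians of $F$ in $\theta$ and $\delta$, taken at $\delta=0$ unless stated otherwise.

Let $\Theta^\circ$ be the manifold of those $\theta$ for which $F(\theta,0)=0$, $F$ is smooth near $(\theta,0)$, and $\mathbf J_\theta$ has rank $k$. On $\Theta^\circ$, put
$$G=\mathbf J_\theta\mathbf J_\theta^\top,\qquad D=\mathbf J_x\mathbf J_x^\top,\qquad K=\mathbf J_\theta^+\mathbf J_x=\mathbf J_\theta^\top G^{-1}\mathbf J_x .$$
For one sample, $\{K\delta:\|\delta\|\le\gamma\}$ is the minimal compensatory ellipsoid of Yoo and Yoon (2025, Appendix B.1). We measure its size by the *compensation cost*
$$R(\theta)=\tfrac12\|K\|_F^2=\tfrac12\operatorname{tr}(G^{-1}D).$$

**Data augmentation.** An augmentation perturbs $x_i$ at random and keeps $y_i$. It is a *proximal-support augmentation* (PSA) if its density is positive on a ball around $x_i$. Gaussian noise and uniform noise on a ball are examples.

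### 2.2 Model Flatness

On $\Theta^\circ$, the nonzero Hessian eigenvalues of the loss $\frac12\|F(\theta,0)\|^2$ are the eigenvalues of $G$. Thus $G$ measures sharpness, while $D$ measures sensitivity to the input.

For nonsmooth networks we fix any radius $\rho>0$ and use
$$S_\rho(\theta;x)=\sup_{0<\|\Delta\|\le\rho}\frac{\|f(x;\theta+\Delta)-f(x;\theta)\|^2}{\|\Delta\|^2}.$$
If $\theta$ fits $(x,y)$, this is the least $S$ such that every perturbation with $\|\Delta\|\le\rho$ raises the loss by at most $S\|\Delta\|^2/2$. Where $f$ is smooth, it then tends to the top Hessian eigenvalue as $\rho\to0$.

## 3 Where Does Repeated Compensation Take the Weights?

We first convert fresh input perturbations into a deterministic drift of the parameters. We then show that the exact rule produces unbounded sharpness.

### 3.1 From Input Perturbations to a Parameter Drift

A least-norm compensation lies in the row space of $\mathbf J_\theta$. The first-order theory does not say whether this Jacobian is evaluated before or after the move, so we allow both.

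**Definition 1 (Repeated Compensation).** Fix $\alpha\in[0,1]$ and $\theta_0\in\Theta^\circ$. Given small perturbations $\delta_1,\delta_2,\dots$, let $\theta_t=\theta_{t-1}+\Delta_t$, where $(\Delta_t,\lambda_t)$ is the unique small solution of
$$F(\theta_{t-1}+\Delta_t,\delta_t)=0,\qquad \Delta_t=\mathbf J_\theta(\theta_{t-1}+\alpha\Delta_t,\delta_t)^\top\lambda_t. \tag{1}$$

For $\alpha=1$, $\theta_t$ is the point nearest to $\theta_{t-1}$ that fits the augmented data. We call this *exact compensation*. The pseudoinverse step $\Delta_t=-\mathbf J_\theta^+F$, evaluated at $(\theta_{t-1},\delta_t)$, is the *linearized compensation*. All these rules agree to first order.

**Theorem 1 (Drift of Repeated Compensation).** *Let $\delta_t=\gamma\xi_t$, where the $\xi_t$ are i.i.d. and bounded, with mean zero and identity covariance. Define a tangent vector field $V_\alpha$ on $\Theta^\circ$ by*
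$$\langle V_\alpha,v\rangle=-\tfrac12\operatorname{tr}\big(G^{-1}\partial_vD\big)+\big(\alpha-\tfrac12\big)\operatorname{tr}\big(G^{-1}DG^{-1}\,\partial_vG\big) \tag{2}$$
*for all tangent vectors $v$. Suppose the solution of $\dot\vartheta=V_\alpha(\vartheta)$, $\vartheta(0)=\theta_0$, exists on $[0,\tau]$. Then, as $\gamma\to0$,*
$$\max_{t\le\tau/\gamma^2}\|\theta_t-\vartheta(\gamma^2t)\|=O(\gamma)\quad\text{in probability.}$$
*Linearized compensation has the same limit as $\alpha=0$. For exact compensation, $V_1=-\nabla R$, with the gradient taken along $\Theta^\circ$.*

*Proof.* See Appendix B.1.

**Remark 1.1 (The linearization reverses the effect on flatness).** The first term of (2) lowers input sensitivity under every rule. In the second term, $G^{-1}DG^{-1}$ is positive semidefinite. This term therefore pushes sharpness down for $\alpha<\frac12$ and up for $\alpha>\frac12$. When $k=1$ and $D>0$,
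$$V_\alpha=-\frac{D}{2G}\,\nabla\log\big(DG^{1-2\alpha}\big),$$
which gives the following picture.

| Rule | $\alpha$ | Quantity that decreases |
|---|---|---|
| Linearized | $0$ | input sensitivity $\times$ sharpness |
| Midpoint | $1/2$ | input sensitivity |
| Exact | $1$ | input sensitivity $/$ sharpness |

### 3.2 Linking Exact Compensation to Sharp Minima

Call a hidden unit $u$ *rescalable* if multiplying its incoming parameters by $e^s$ and its outgoing weights by $e^{-s}$ leaves $f$ unchanged. ReLU, leaky ReLU and linear units are rescalable. Write this operation as $\theta\mapsto e^{sE_u}\theta$, where $E_u$ is diagonal with entries in $\{0,\pm1\}$. The unit is *engaged* at $\theta$ if $E_uK\ne0$, that is, if it takes part in compensating some input perturbation.

**Theorem 2 (Instability of Wide Layers).**

***(A) Any architecture.** Fix a layer of rescalable units and $\theta\in\Theta^\circ$. All but at most $2k$ of its engaged units satisfy*
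$$\tfrac{d^2}{ds^2}R(e^{sE_u}\theta)\big|_{s=0}<0 .$$
*Hence, if more than $2k$ units are engaged, $\theta$ is not a local minimum of $R$. If such a $\theta$ is an equilibrium of $V_1$, it is linearly unstable.*

***(B) Deep linear networks.** Let $f(x;\theta)=W_L\cdots W_1x$ have scalar output, $L\ge2$, and all hidden widths above $2N$. Suppose some label is nonzero. From almost every point of $\Theta^\circ$, the maximal trajectory of $V_1$ satisfies $\|\vartheta\|\to\infty$. For $L=2$, also $\operatorname{tr}G\to\infty$.*

*Proof.* See Appendix B.2.

**Remark 2.1 (A wide model cannot settle while it still compensates).** If $\mathbf J_x=0$ on the data, no unit is engaged and the drift vanishes. At any other stable equilibrium, each rescalable layer must concentrate its share of the compensation on at most $2k$ units, whatever its width.

We now drop the small-radius limit. As in the original definition of compensatory sets, samples are compensated one at a time. Consider
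$$f(x;\theta)=\sum_{u=1}^m a_u\,\sigma\big(w_u\cdot h(x;\psi)\big),\qquad \sigma(z)=\max\{z,\varepsilon z\},\quad 0\le\varepsilon\le1, \tag{3}$$
where all of $\theta=(a,w,\psi)$ is trained. The feature map $h$ may be any network. We only require that it is continuous in $\psi$ and that $\|h\|\ge1$, which a constant bias coordinate ensures.

Call a unit *output-heavy* if $q_u:=a_u^2-\|w_u\|^2>0$. Fix a nonempty set $U$ of units that are output-heavy at $\theta_0$, and let $q_0=\min_{u\in U}q_u(\theta_0)$.

Given any sequence $(\tilde x_t,y_t)$ of augmented samples with $y_t\neq0$, choose
$$\theta_t\in\arg\min_\theta\ \tfrac12\big(f(\tilde x_t;\theta)-y_t\big)^2+\tfrac1{2\eta}\|\theta-\theta_{t-1}\|^2, \tag{4}$$
where no $a_u$ with $u\in U$ may reverse its sign. Finite $\eta$ gives implicit SGD. The value $\eta=\infty$ stands for exact compensation, the nearest point with zero loss. Write
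$$r_t=f(\tilde x_t;\theta_{t-1})-y_t,\qquad S_t=S_\rho(\theta_t;\tilde x_t)$$
for the residual before step $t$ and the sharpness after it.

**Theorem 3 (Loss Budget of Flat Minima).**

***(A) ReLU.** Let $\varepsilon=0$ and $\eta=\infty$. Suppose $U$ contains all units and the $a_u$ take both signs. Then for every $S\ge q_0$,*
$$\sum_{t\ge1:\ S_t\le S}\min\{r_t^2,\rho^2S\}\ \le\ m\,S^2\log\frac{S}{q_0}.$$

***(B) Leaky ReLU.** Let $\varepsilon>0$ and $\eta\in(0,\infty]$. A single unit in $U$ suffices. For every $S\ge\varepsilon^2q_0$,*
$$\sum_{t\ge1:\ S_t\le S}\min\{r_t^2,\rho^2S\}\ \le\ \frac{(S+1/\eta)^2}{\varepsilon^2}\log\frac{S}{\varepsilon^2q_0}.$$

***(C) Gaussian augmentation.** Suppose the labels are $\pm1$ and both occur. At each step, draw a training sample uniformly and add Gaussian noise of a fixed positive variance. In both settings there are $c_1,c_2>0$ such that, almost surely for all large $T$, at least $c_1T$ of the first $T$ steps have $S_t>c_2\sqrt{T/\log T}$.*

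*Proof.* See Appendix B.3.

**Remark 3.1 (Persistent loss is converted into sharpness).** Parts (A) and (B) are deterministic. Their bounds do not depend on the depth, the dimension, the data or the augmentation. In particular, sharpness can stay bounded only if $\sum_tr_t^2<\infty$.

The mechanism is that each step of (4) increases $q_u$ by exactly $\|\Delta w_u\|^2-(\Delta a_u)^2\ge0$. A gradient step or a linearized compensation decreases the $q_u$ of an output-heavy unit by the same expression.

**Remark 3.2 (Scope of the hypotheses).** Any unit with $a_u\neq0$ can be made output-heavy without changing $f$. Balanced units, with $|a_u|=\|w_u\|\neq 0$, need only an arbitrarily small rescaling, and $q_0$ enters only through a logarithm. The sign restriction changes nothing when the unrestricted step is shorter than $\sqrt{q_0}$.

For $\varepsilon=1$ the sign restriction is unnecessary, by Lemma 1 below. If also $m>\dim h$, then (B) applies to almost every initialization. Indeed, for the matrix $W$ with rows $w_u$, there is almost always a unit vector $e$ with $W^\top e=0$ and $e\cdot a\ne0$. Rotating the hidden layer turns $e$ into an output-heavy unit.

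## 4 Exact Examination of Sharpness and Prediction

We test the rate in Theorem 3 on a model that can be solved at every augmentation radius.

### 4.1 Model to Be Considered

Let $f(x;\theta)=a_1\cdots a_{L-1}\,w\cdot x$ with $L\ge2$, and suppose $a_j>\|w\|$ for all $j$ at the start. The linear predictor is $\beta=a_1\cdots a_{L-1}w$.

Draw $(\tilde x_t,y_t)$ i.i.d. from a bounded PSA augmentation of a dataset with nonzero labels, and assume $\|\tilde x_t\|\ge1$. Apply exact compensation to each sample, with no sign restriction. Put
$$\nu=\min_\beta\ \mathbb E\,\frac{(y-\beta\cdot\tilde x)^2}{\|\tilde x\|^2}.$$
PSA makes the minimizer $\beta^*$ unique. It also gives $\nu>0$, since a linear function cannot equal a nonzero constant on a ball.

### 4.2 Results on Sharpness and Prediction

**Theorem 4 (Exact Rate of Sharpening).** *Almost surely, the top Hessian eigenvalue of the $t$-th loss at $\theta_t$ is*
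$$\|\nabla_\theta f(\tilde x_t;\theta_t)\|^2=(1+o(1))\,\|\tilde x_t\|^2\,(2L\nu t)^{1-1/L},$$
*while $\frac1T\sum_{t\le T}\beta_t\to\beta^*$.*

*Proof.* See Appendix B.4.

The averaged predictor thus converges to the weighted least-squares fit of the augmented distribution, while the minima become infinitely sharp.

For $L=2$ the model is an instance of Theorem 3(B). For large $S$, its first $\Omega(S^2)$ steps have sharpness at most $S$, and Appendix B.4 shows that their average loss is bounded below. The dependence on $S$ in that bound is therefore optimal up to the logarithm.

**Comparison with the linearized rule.** Take $L=2$ and a single sample $(x,y)$. By Remark 1.1, the limiting flow for $\alpha<\frac12$ descends
$$\|\beta\|^2\big(a^2\|x\|^2+y^2/a^2\big)^{1-2\alpha}\quad\text{on }\{a>0,\ \beta\cdot x=y\}.$$
This function is proper and has one critical point, which minimizes both factors. Linearized compensation therefore converges, in the small-radius limit, to a flattest minimum of the same model.

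## 5 Discussion and Future Work

Our contributions are the following.

- We determine the implicit bias of functional compensation for all smooth models.
  - Every rule has the same term favoring insensitivity to the input. The sign of the term acting on flatness is set by the rule, and it changes at $\alpha=\frac12$.
- We prove unbounded sharpening, with a nearly optimal rate, for nonlinear networks of any depth.
  - The bound needs no limit of small noise, small step size or large width.

These results have limits. Theorems 1 and 2 concern full-batch compensation at a small radius. Theorem 3 needs a scalar output and output-heavy units, and for $\varepsilon<1$ it does not cover the usual random initializations. Its constants in part (C) are small when the noise is small. The growth we prove exploits rescaling symmetries, so it concerns the Euclidean flatness used by Yoo and Yoon and need not affect scale-invariant measures. Their flatness theorem assumes zero augmented risk, a state in which no compensation takes place, so our results address a different regime. We report no experiments.

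Two questions remain open. Does exact compensation sharpen wide ReLU networks from almost every initialization whenever the augmented loss is bounded away from zero? Is $1-1/L$ the typical exponent for nonlinear networks of depth $L$?

## 6 Related Works

### 6.1 Augmentations and Flat Minima

Bishop (1995) showed that small input noise acts as a penalty on the input Jacobian. The first term of (2) is a version of this penalty weighted by $G^{-1}$. Petzka et al. (2021), Ma and Ying (2021), Zhang et al. (2024) and Yoo and Yoon (2025) translate between input and weight perturbations at a fixed model. We iterate the translation. Dinh et al. (2017) showed that rescaling produces arbitrarily sharp minima. Theorem 3 shows that a natural training rule is forced to reach such minima, and bounds how fast.

### 6.2 Implicit Bias of Noise

Label noise drives SGD toward flat minima (Blanc et al. 2020; Damian, Ma, and Lee 2021). Li, Wang, and Arora (2022) and Shalova, Schlichting, and Peletier (2024) derive limiting dynamics on the manifold of minima, building on Katzenberger (1991). Theorem 1 borrows their separation of fast normal motion from slow tangential motion. In our setting there is no small learning rate, and the exact rule yields a potential that involves the inverse of the sharpness.

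Ziyin et al. (2024) show that SGD noise selects equilibria along symmetry directions. Xu et al. (2026) show that in deep linear networks this selection can increase sharpness, up to an explicit finite value set by the data and the label noise. Theorems 2–4 exhibit a different behavior: equilibria repel, and sharpness diverges.

### 6.3 Other Related Works

Exact compensation is a nonlinear form of the randomized Kaczmarz method (Strohmer and Vershynin 2009) and of passive-aggressive learning (Crammer et al. 2006). Random projections are known to be SGD on a mean squared distance (Needell, Srebro, and Ward 2014; Necoara, Richtárik, and Patrascu 2019), which suggests the potential $R$. Implicit SGD is valued for its stability, particularly on convex problems (Toulis and Airoldi 2017; Asi and Duchi 2019). Theorem 3(B) identifies an instability that no constant step size removes.

Gradient flow conserves $q_u$ (Du, Hu, and Lee 2018), and Wojtowytsch (2020) uses the resulting invariant cone $q_u\ge0$. Kunin et al. (2021) study how discrete steps break such conservation laws. It is classical that the explicit and implicit Euler methods perturb quadratic invariants in opposite directions, while the midpoint rule preserves them (Hairer, Lubich, and Wanner 2006). Our addition is a multiplicative growth inequality for nearest-point steps of any length, and its conversion into a bound on cumulative loss.

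## 7 Conclusion

The duality between input and weight perturbations does not by itself favor flat minima. Applied repeatedly in linearized form, it exerts a flattening force. Applied exactly, it rewards models whose outputs are cheap to change, and in the networks studied here it turns persistent augmentation loss into unbounded sharpness.

## A. Supplementary Materials

Section B proves the four theorems in order. When a single step is discussed, a prime marks a quantity after the step, and $\Delta$ marks its change.

## B. Proofs of Theorems

### B.1. Proof of Theorem 1

**Setup.** At $\theta\in\Theta^\circ$, $\delta=0$ and $(\Delta,\lambda)=0$, the linearization of (1) is
$$(\Delta,\lambda)\mapsto(\mathbf J_\theta\Delta,\ \Delta-\mathbf J_\theta^\top\lambda),$$
which is invertible. The implicit function theorem gives a unique small solution, of size $O(\operatorname{dist}(\theta,\Theta^\circ)+\|\delta\|)$. A nearest zero of $F(\cdot,\delta)$ satisfies (1) with $\alpha=1$ by the Lagrange condition, so it is this solution.

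We work in a small compact neighborhood of $\vartheta([0,\tau])$ until the process leaves it. All error terms are uniform there. Let $\phi_t$ be the point of $\Theta^\circ$ nearest to $\theta_t$, let $u_t=\theta_t-\phi_t$, and put $\delta_0=0$. The vector $u_t$ lies in the row space of $\mathbf J_\theta(\phi_t)$. Expanding $F(\theta_t,\delta_t)=0$ therefore gives
$$u_t=-K(\phi_t)\delta_t+O(\gamma^2). \tag{5}$$
In particular $u_t$, $\Delta_t$, $\lambda_t$ and $d_t:=\phi_t-\phi_{t-1}$ are all $O(\gamma)$.

The linearized step has the form $\mathbf J_\theta(\theta_{t-1},\delta_t)^\top\lambda_t$ and leaves a residual $O(\|\Delta_t\|^2)$. By induction it satisfies the same estimates for small $\gamma$. The rest of the proof covers it with $\alpha=0$.

**One step.** Let $P(\phi)$ be the projector onto the tangent space at $\phi$, and write $P=P(\phi_{t-1})$. We have $d_t=\Delta_t-u_t+u_{t-1}$, together with
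$$Pu_{t-1}=0,\qquad Pu_t=(P-P(\phi_t))u_t=O(\gamma\|d_t\|),\qquad (I-P)d_t=O(\|d_t\|^2).$$
Hence $d_t=P\Delta_t+O(\gamma\|d_t\|)$. Since $P\mathbf J_\theta(\phi_{t-1})^\top=0$, equation (1) gives $P\Delta_t=O(\gamma^2)$. Thus
$$d_t=P\Delta_t+O(\gamma^3)=O(\gamma^2).$$

From now on, matrices without an argument are evaluated at $\phi_{t-1}$. By (5), $\Delta_t=-K(\delta_t-\delta_{t-1})+O(\gamma^2)$, and so
$$\lambda_t=-G^{-1}\mathbf J_x(\delta_t-\delta_{t-1})+O(\gamma^2).$$
For a unit tangent vector $v$ we have $\mathbf J_\theta v=0$. The symmetry of second derivatives then gives
$$\mathbf J_\theta(\theta_{t-1}+\alpha\Delta_t,\delta_t)\,v=(\partial_v\mathbf J_x)\delta_t-(\partial_v\mathbf J_\theta)K\big(\alpha\delta_t+(1-\alpha)\delta_{t-1}\big)+O(\gamma^2).$$
The inner product of the last two displays is $\langle\Delta_t,v\rangle$. For $t\ge2$ we obtain
$$d_t=\gamma^2B(\phi_{t-1};\xi_t,\xi_{t-1})+O(\gamma^3),$$
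where the tangent vector $B$ is defined by
$$\langle B(\phi;\xi,\zeta),v\rangle=(\xi-\zeta)^\top\mathbf J_x^\top G^{-1}\Big[(\partial_v\mathbf J_\theta)K\big(\alpha\xi+(1-\alpha)\zeta\big)-(\partial_v\mathbf J_x)\xi\Big].$$
For independent copies $\xi,\zeta$ of the noise, this has mean
$$(2\alpha-1)\operatorname{tr}\big(G^{-1}DG^{-1}(\partial_v\mathbf J_\theta)\mathbf J_\theta^\top\big)-\operatorname{tr}\big(G^{-1}(\partial_v\mathbf J_x)\mathbf J_x^\top\big).$$
This equals (2), because $G^{-1}DG^{-1}$ and $G^{-1}$ are symmetric. For $\alpha=1$ it is $-\partial_vR$.

**Averaging.** Replacing $\phi_{t-1}$ by $\phi_{t-2}$ inside $B$ changes $d_t$ by $O(\gamma^4)$. The vectors
$$Z_t=B(\phi_{t-2};\xi_t,\xi_{t-1})-V_\alpha(\phi_{t-2}),$$
with $\phi$ frozen at the exit time, are bounded. They have mean zero given $\xi_1,\dots,\xi_{t-2}$. Their sums over even and over odd indices are therefore martingales. Doob's inequality gives
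$$\mathbb E\max_{t\le\tau/\gamma^2}\Big\|\gamma^2\sum_{s\le t}Z_s\Big\|=O(\gamma).$$
The remaining errors add up to $O(\gamma)$. Grönwall's inequality now gives $\max_t\|\phi_t-\vartheta(\gamma^2t)\|=O(\gamma)$ in probability, up to the exit time. An exit thus has probability $o(1)$, and (5) completes the proof. ∎

### B.2. Proof of Theorem 2

**(A)** Write $E=E_u$. The identity $F(e^{sE}\theta,\delta)=F(\theta,\delta)$ shows that along the curve $e^{sE}\theta$, the matrix $\mathbf J_x$ is constant and
$$G(s)=\mathbf J_\theta e^{-2sE}\mathbf J_\theta^\top .$$
Let $\Pi=\mathbf J_\theta^\top G^{-1}\mathbf J_\theta$, an orthogonal projector of rank $k$. Differentiating $R=\frac12\operatorname{tr}(\mathbf J_x^\top G(s)^{-1}\mathbf J_x)$ twice gives
$$\frac{d^2R}{ds^2}\Big|_{s=0}=4\|\Pi EK\|_F^2-2\|EK\|_F^2 .$$
Let $\Pi_u$ be the principal submatrix of $\Pi$ on the parameters of $u$. The columns of $EK$ are supported on these parameters, so
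$$\|\Pi EK\|_F^2\le\operatorname{tr}(\Pi_u)\,\|EK\|_F^2 .$$
Units of one layer have disjoint parameters, whence $\sum_u\operatorname{tr}\Pi_u\le k$. At most $2k$ units have $\operatorname{tr}\Pi_u\ge\frac12$, and every other engaged unit has a negative second derivative.

The curve lies in $\Theta^\circ$, so a negative second derivative rules out a local minimum. At a critical point, it gives the Hessian of $R$ on $\Theta^\circ$ a negative eigenvalue.

**(B)** Let $\beta=(W_L\cdots W_1)^\top$. Then $D=\|\beta\|^2I$. On $\Theta^\circ$ we have $\|\beta\|\ge|y_i|/\|x_i\|>0$ for some $i$, so $K\ne0$.

Some column of $K$ therefore has a nonzero block in a weight matrix adjacent to some hidden layer $j$. For orthogonal $O$, the map
$$(W_j,W_{j+1})\mapsto(OW_j,\ W_{j+1}O^\top)$$
is an isometry that preserves $f$ and $R$. For generic $O$ it makes every unit of layer $j$ engaged. By (A), every critical point of $R$ has a negative Hessian eigenvalue.

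We use two standard facts about gradient flows.

- On an analytic Riemannian manifold, a gradient trajectory of an analytic function that has a limit point converges to it (Łojasiewicz 1984).
- The points whose trajectories converge to critical points with a negative Hessian eigenvalue form a null set. This follows from the center-stable manifold theorem for the time-one map and a countable cover, as in Panageas and Piliouras (2017).

Hence almost every maximal trajectory has no limit point in $\Theta^\circ$. Along a trajectory, $R=\frac12\|\beta\|^2\operatorname{tr}G^{-1}$ does not increase, so $G^{-1}$ stays bounded. Any limit point in $\mathbb R^p$ would thus lie in $\Theta^\circ$. This proves $\|\vartheta\|\to\infty$.

For $L=2$, let $W_\perp$ be the restriction of $W_1$ to the orthogonal complement of the inputs. It affects neither the constraints nor $G$, so
$$\dot W_\perp=-\operatorname{tr}(G^{-1})\,W_2^\top W_2W_\perp ,$$
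and $\|W_\perp\|_F$ does not increase. For a constant $C>0$ depending on the data,
$$\operatorname{tr}G=\|W_2\|^2\sum_i\|x_i\|^2+\sum_i\|W_1x_i\|^2\ \ge\ C\big(\|\vartheta\|^2-\|W_\perp\|_F^2\big)\to\infty .\qquad∎$$

### B.3. Proof of Theorem 3

**Lemma 1.** *Let $a>\|w\|$. Suppose $(a',w')$ is nearest to $(a,w)$ among all pairs with the same product $a'w'$, or among those of them whose first entry is nonnegative. Put $q=a^2-\|w\|^2$ and $q'=a'^2-\|w'\|^2$. Then $a'>\|w'\|$, and*
$$a'\Delta a=w'\cdot\Delta w,\qquad q'-q=\|\Delta w\|^2-(\Delta a)^2,\qquad q\le\Big(1-\frac{\|\Delta w\|^2}{a'^2}\Big)q'. \tag{6}$$
*In particular, $\|\Delta w\|<a'$ and $\log(q'/q)\ge\|\Delta w\|^2/a'^2$.*

*Proof.* If the product is zero, the nearest pair is $(a,0)$, and the claims follow by substitution.

Otherwise let $\hat w=w'/\|w'\|$. The pair $(\|w'\|,a'\hat w)$ is admissible and has the same norm as $(a',w')$. Its inner product with $(a,w)$ exceeds that of $(a',w')$ by
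$$(\|w'\|-a')(a-w\cdot\hat w).$$
The second factor is positive, so minimality forces $a'\ge\|w'\|$.

Stationarity along $(e^sa',e^{-s}w')$ gives the first identity in (6). Expanding $q=(a'-\Delta a)^2-\|w'-\Delta w\|^2$ gives the second. The first identity implies $(\Delta a)^2\le\|w'\|^2\|\Delta w\|^2/a'^2$, which gives the inequality. Since $q>0$ and $q'\ge0$, both factors on its right side are positive. ∎

The minimizers in (4) exist by continuity and coercivity. For $\eta=\infty$ the feasible set is nonempty, because both signs occur in (A) and $\sigma$ is onto in (B).

For $a_u$ of a fixed sign, the contribution of unit $u$ to (3) depends only on $|a_u|w_u$. Lemma 1 therefore applies, by induction on $t$, to $(|a_u|,w_u)$ for every $u\in U$. Each such $q_u$ is nondecreasing, and $a_u$ never vanishes.

Put $\kappa=1$ in case (A) and $\kappa=\varepsilon$ in case (B). Fix a step $\theta\to\theta'=\theta+\Delta$ with $S_t\le S$. Write $f(\theta)=f(\tilde x_t;\theta)$, $y=y_t$ and $h=h(\tilde x_t;\psi')$.

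**An optimality inequality.** For a direction $v$, let $d(s)=f(\theta'+sv)-f(\theta')$. For small $s>0$ we have $|d(s)|\le\sqrt S\,s\|v\|$. We claim that there is a number $\lambda$, independent of $v$, with $|f(\theta')-y|=|\lambda|/\eta$ and
$$s\,\Delta\cdot v\ \ge\ \lambda\,d(s)-O(s^2)\qquad(s\downarrow0). \tag{7}$$

For finite $\eta$, take $\lambda=\eta(y-f(\theta'))$ and compare $\theta'$ with $\theta'+sv$ in (4).

For $\eta=\infty$, take $\lambda=(\Delta a\cdot a')/y$, where $a$ is the whole vector of output weights. Start from $\theta'+sv$ and multiply its output weights by $y/(y+d(s))$. The resulting point fits the sample. Half its squared distance to $\theta$ is
$$\tfrac12\|\Delta\|^2+s\,\Delta\cdot v-\lambda d(s)+O(s^2),$$
and this is at least $\frac12\|\Delta\|^2$. In both cases the sign restriction holds for small $s$, so (7) follows.

**The multiplier bounds the residual.** Taking $v=-\Delta$ in (7) gives $\|\Delta\|\le|\lambda|\sqrt S$. If $\|\Delta\|\le\rho$, then
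$$|r_t|\le\sqrt S\,\|\Delta\|+|\lambda|/\eta\le|\lambda|(S+1/\eta).$$
If $\|\Delta\|>\rho$, then $\rho^2S\le\lambda^2S^2$. In either case,
$$\min\{r_t^2,\rho^2S\}\le\lambda^2(S+1/\eta)^2. \tag{8}$$

**One unit pays for the multiplier.** In (A), choose a unit $u$ with $w_u'\cdot h>0$. One exists because $f(\theta')=y\ne0$. In (B), always choose the same unit $u\in U$. The one-sided slopes $\sigma_+,\sigma_-$ of $\sigma$ at $w_u'\cdot h$ are both at least $\kappa$.

Apply (7) with $v=\pm h$ in the block $w_u$ and zero elsewhere:
$$\lambda a_u'\sigma_+\|h\|^2\ \le\ \Delta w_u\cdot h\ \le\ \lambda a_u'\sigma_-\|h\|^2 .$$
Both ends have the same sign, so $\|\Delta w_u\|\ge\kappa|\lambda||a_u'|$. The same direction shows that $S\ge\kappa^2a_u'^2\|h\|^2$. With Lemma 1,
$$\kappa^2\lambda^2\le\log(q_u'/q_u),\qquad q_u'\le S/\kappa^2. \tag{9}$$

Sum (9) over all steps with $S_t\le S$ at which $u$ was chosen. Since $q_u$ starts at or above $q_0$ and never decreases, these steps satisfy
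$$\sum\lambda^2\le\kappa^{-2}\log\frac{S}{\kappa^2q_0}.$$
At most $m$ units are chosen in (A), and one in (B). Together with (8), this proves both bounds.

**(C)** Take two samples with opposite labels, and let $g_+,g_-$ be their augmentation densities. Every real number is at distance at least $1$ from one of $\pm1$. Hence, conditionally on the past,
$$\Pr(|r_t|\ge1)\ \ge\ \pi_0:=\tfrac1N\int\min\{g_+,g_-\}>0 .$$
By the martingale strong law, almost surely at least $3\pi_0T/4$ of the first $T$ steps have $|r_t|\ge1$, for all large $T$.

Let $M=m$ in (A) and $M=\varepsilon^{-2}$ in (B), and take $S^2=\pi_0T/(3M\log T)$. For large $T$ we have $\rho^2S\ge1$, and the bound just proved equals $(1+o(1))\pi_0T/6$. So at least $\pi_0T/2$ of these steps have $S_t>S$. ∎

### B.4. Proof of Theorem 4

Write $x_t$ for $\tilde x_t$, and put $A=a_1\cdots a_{L-1}$ and $q_j=a_j^2-\|w\|^2$. Lemma 1 applies to each pair $(a_j,w)$. Hence every $q_j$ is nondecreasing, and the $a_j$ and $A$ are bounded below by a positive constant. The Lagrange conditions are
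$$\Delta w=\lambda A'x,\qquad \Delta a_j=\lambda y/a_j' .$$

**Reduction to a Kaczmarz iteration.** These conditions give
$$\frac{|\Delta a_j|}{a_j'}=\frac{\|\Delta w\|}{a_j'}\cdot\frac{|y|}{\|x\|A'a_j'} .$$
Both factors are bounded. If $q_j\to\infty$, the second tends to zero. If $q_j$ stays bounded, the first tends to zero by Lemma 1. Therefore $g_t:=A_t/A_{t-1}\to1$.

Let $P_t$ project onto $x_t^\perp$, and let $b_t=y_tx_t/\|x_t\|^2$. Since $\beta_t=g_t\beta_{t-1}+\lambda A_t^2x_t$ and $\beta_t\cdot x_t=y_t$,
$$\beta_t=g_tP_t\beta_{t-1}+b_t,\qquad e_t:=A_t^2\|\Delta w_t\|^2=\frac{(y_t-g_t\beta_{t-1}\cdot x_t)^2}{\|x_t\|^2}. \tag{10}$$

**Ergodic averages.** Extend the i.i.d. samples to all $t\in\mathbb Z$, and put $Q_{t,j}=P_t\cdots P_{t-j+1}$, with $Q_{t,0}=I$. By PSA, $\mathbb E[xx^\top/\|x\|^2]\succeq\mu I$ for some $\mu\in(0,1)$. Thus $\|Q_{t,j}\|\le1$ and $\mathbb E\|Q_{t,j}\|^2\le n(1-\mu)^j$.

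The series $\bar\beta_t=\sum_{j\ge0}Q_{t,j}b_{t-j}$ is a stationary ergodic solution of $\bar\beta_t=P_t\bar\beta_{t-1}+b_t$. By (10),
$$\beta_t=\sum_{j<t}\frac{A_t}{A_{t-j}}Q_{t,j}b_{t-j}+\frac{A_t}{A_0}Q_{t,t}\beta_0 .$$

Because $g_t\to1$, for every $s>0$ there is a finite random $C$ with $A_t/A_{t-j}\le Ce^{sj}$ for all $j\le t$. For any given order, the stationary sequence $\sum_je^{sj}\|Q_{t,j}\|$ has a finite moment of that order once $s$ is small. The Borel–Cantelli lemma therefore gives $\|\beta_t\|\le t^{o(1)}$ almost surely.

For fixed $j$ we have $A_t/A_{t-j}\to1$. Hence, for every $j_0$ and a random $C'$ independent of $j_0$,
$$\|\beta_t-\bar\beta_t\|\le o(1)+C'\sum_{j>j_0}e^{sj}\|Q_{t,j}\| .$$
Apply the ergodic theorem and let $j_0\to\infty$. This yields $\frac1T\sum_{t\le T}\|\beta_t-\bar\beta_t\|^2\to0$. The time averages of $\beta_t$ and $e_t$ thus converge to
$$\mathbb E\bar\beta_0\qquad\text{and}\qquad \mathbb E\frac{(y_1-\bar\beta_0\cdot x_1)^2}{\|x_1\|^2}.$$

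Taking expectations in the recursion for $\bar\beta_t$ gives the normal equations, so $\mathbb E\bar\beta_0=\beta^*$. For $z_t=\bar\beta_t-\beta^*$, orthogonality gives
$$\|z_t\|^2=\|z_{t-1}\|^2-\frac{(z_{t-1}\cdot x_t)^2}{\|x_t\|^2}+\frac{(y_t-\beta^*\cdot x_t)^2}{\|x_t\|^2}.$$
By stationarity, $\mathbb E[(z_0\cdot x_1)^2/\|x_1\|^2]=\nu$. Now write $y_1-\bar\beta_0\cdot x_1=(y_1-\beta^*\cdot x_1)-z_0\cdot x_1$. The cross term has mean zero, since $z_0$ is centered and independent of $(x_1,y_1)$. Therefore
$$\frac1T\sum_{t\le T}e_t\to2\nu. \tag{11}$$
The same argument shows that $r_t^2/\|x_t\|^2$ has time average $2\nu$, and that $|r_t|\le t^{o(1)}$.

**Growth.** Let $H_T=\sum_{t\le T}\|\Delta w_t\|^2$. By (6), $q_j(T)\le q_j(0)+H_T$. Also $\|w_t\|=\|\beta_t\|/A_t\le t^{o(1)}$. So $a_j(t)^2\le H_T+T^{o(1)}$ for $t\le T$, and (11) gives
$$(2\nu+o(1))T\le H_T\big(H_T+T^{o(1)}\big)^{L-1}.$$
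Thus $H_T=\Omega(T^{1/L})$. Summing the last inequality of Lemma 1,
$$\big(q_j(T)+T^{o(1)}\big)\log\frac{q_j(T)}{q_j(0)}\ \ge\ H_T .$$
Hence $q_j(T)\ge T^{1/(2L)}$ for large $T$, and so $w_t=\beta_t/A_t\to0$.

By (6), it follows that $(\Delta a_j)^2=o(\|\Delta w\|^2)$ and then that $a_j(t)^2\sim q_j(t)\sim H_t$. Since $\Delta w_t\to0$,
$$H_t^L-H_{t-1}^L=(L+o(1))H_t^{L-1}\|\Delta w_t\|^2=(L+o(1))\,e_t .$$
Summing and using (11) gives $H_T^L\sim2L\nu T$. Finally,
$$\|\nabla_\theta f(x_t;\theta_t)\|^2=A_t^2\|x_t\|^2+\sum_j\frac{y_t^2}{a_j(t)^2}\ \sim\ \|x_t\|^2H_t^{L-1}\ \sim\ \|x_t\|^2(2L\nu t)^{1-1/L}.\qquad∎$$
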